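# Lucid Critics for World Models: Exactly When a Fitted Critic Can Learn by Trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** World models train their critics on imagined returns, and LucidWM (Wen et al., 2026) shortens those returns wherever the model distrusts a step. Its guarantee, a contraction and a bias bound, concerns a critic that is updated exactly. We prove a guarantee for a critic fitted by weighted least squares over any closed convex class, under a coverage condition on the start states. The critic converges at one geometric rate for all models, horizons and trust profiles exactly when the allowed pairs of trust and regression weight can be scaled into an explicit ellipse. With equal weights and stationary start states, the condition is $\gamma^2+\lambda^2/4<1$. We also bound the error of the learned critic by its approximation error and the trust-discounted model error. Neither the rate nor either constant in this bound can be improved. The same ellipse decides the stability of on-policy TD($\lambda$) with state-dependent $\lambda$ and weights, where earlier work gave particular safe weightings and isolated counterexamples.

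## 1 Introduction

An agent with a world model learns values from rollouts that it only imagines. Some imagined steps deserve more belief than others. Wen et al. (2026) therefore give each step a trust $\tau\in[0,1]$ and replace the constant $\lambda$ of the $\lambda$-return by $\lambda\tau$. Their Theorem 1 supports this change in two ways: the critic's update remains a $\gamma$-contraction, and each model error enters the return discounted by the trust that precedes it.

Two gaps separate that theorem from a trained critic. **(i) A critic is fitted.** The contraction holds in the supremum norm, which a least-squares fit need not respect. When $\lambda$ varies between states, a linear critic can diverge even on-policy (Ghiassian et al., 2017). **(ii) A critic inherits its own error.** The bias bound describes one update, made from the true value or from a critic whose error is given. It does not bound the fitted critic at which training ends.

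We close both gaps for convex classes of critics, in three stages. **(1) Reading stability from an ellipse.** We reduce the worst case over all models to one $2\times2$ matrix inequality and show that the reduction loses nothing. **(2) Bounding the learned critic.** From it we obtain the exact rate of convergence and the exact constants of the bias bound. **(3) Weighting by trust.** We determine which regression weights are safe and which are best.

We make three contributions. **(i)** We give a necessary and sufficient condition for uniform geometric convergence under arbitrary, history-dependent trust. **(ii)** We prove a bias bound at the learned critic, with both constants optimal. **(iii)** We transfer both results to classical on-policy TD($\lambda$), where they contain the constant-$\lambda$ rate and the known safe weightings that depend on $\lambda$ alone.

## 2 Preliminaries and Related Work

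**Trust-weighted returns.** Fix $\gamma\in(0,1)$ and $\lambda\in(0,1]$. From a real state $s_0\sim\mu$, a policy $\pi$ and a model generate states $s_1,\dots,s_H$ with Markov kernel $\hat P$, and bounded rewards $r_t$. Step $t\ge1$ has a trust $\tau_t\in[0,1]$, which may be any function of the history up to $s_t$. We call $c_t=\lambda\tau_t$ its *share*, and set $c_0=0$ because no return passes through the real state. The lucid return of a critic $v$ is

$$R_t(v)=r_t+\gamma\big[(1-c_{t+1})\,v(s_{t+1})+c_{t+1}R_{t+1}(v)\big],\qquad R_H(v)=v(s_H).\tag{1}$$

Let $V^\pi,T$ be the value and Bellman operator of $\pi$ in the environment, whose rewards are also bounded. Let $\hat V^\pi,\hat T$ be those in the model, and let $\eta=(\hat T-T)V^\pi$ be the model's one-step error. Wen et al. show that $v\mapsto\mathbb E[R_0(v)\mid s_0]$ contracts to $\hat V^\pi$ in the supremum norm. They bound its bias at $v=V^\pi$ by $\sum_{j<H}(\gamma\lambda)^j\,\mathbb E[\tau_1\cdots\tau_j|\eta(s_j)|\mid s_0]$. Tabular contraction with history-dependent $\lambda$ also appears in Yu et al. (2018) and Daley et al. (2023).

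**Fitted critics.** We regress the critic on the whole imagined trajectory. State $s_t$ receives the weight $\beta^tm_t$, where $\beta\in(\gamma^2,1]$ is fixed and $m_t>0$ is a function of the history up to $s_t$. Put

$$\Gamma=\gamma^2/\beta<1,\qquad \langle X,X'\rangle=\mathbb E\sum_{t=0}^{H-1}\beta^tm_tX_tX'_t .$$

We identify a function $f$ with the process $f(s_t)$. Functions of finite norm then form a closed subspace $L^2(\nu)$, where $\nu$ is the weighted distribution of training states. For a nonempty closed convex class $F\subseteq L^2(\nu)$, such as the span of fixed features, the *fitted update* is

$$Uv=\arg\min_{w\in F}\|w-R(v)\|.\tag{2}$$

We assume that the start states cover the ends of the rollouts:

$$\beta^H\mu\hat P^H\le\mu.\tag{3}$$

This follows from $\beta\mu\hat P\le\mu$, which for $\beta=1$ is the usual assumption that $\mu$ is stationary. Some condition is needed, since $H=1$ with arbitrary $\mu$ is off-policy TD(0), which can diverge (Baird, 1995).

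A *rule* is a compact set $\Sigma\subset[0,\lambda]\times(0,\infty)$ of allowed pairs $(c,m)$ that contains a pair with $c=0$. A *$\Sigma$-dream* is any choice of environment, model, policy, horizon, start distribution, trusts and weights such that (3) holds and $(c_t,m_t)\in\Sigma$ for $0\le t<H$. Arbitrary trust with equal weights is the rule $[0,\lambda]\times\{1\}$.

**Stability under a varying $\lambda$.** For constant $\lambda$, on-policy linear TD($\lambda$) is stable, with modulus $\gamma(1-\lambda)/(1-\gamma\lambda)$ (Tsitsiklis and Van Roy, 1997). A two-state example due to Yu shows that a state-dependent $\lambda$ can destroy this (Ghiassian et al., 2017; Yu et al., 2018). Emphatic weights restore stability (Sutton et al., 2016; Hallak et al., 2016). The works closest to ours prove stability for particular couplings of weight and share: $m=1-c$ (Anand and Precup, 2021) and $m\propto1-\gamma c$ (Chelu et al., 2022). Their conditions are sufficient, whereas ours is also necessary. Scherrer (2010) gives the approximation factor of a single linear problem, and we compute its supremum over a rule. Bertsekas (2011) treats projected equations over convex sets as variational inequalities, as we do in App. C.2.

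**Borrowed tools.** Our upper bound uses a quadratic storage function (Willems, 1972). Our lower bound is close in spirit to Margaliot and Hespanha (2008), who find the $L^2$ gain of first-order switched systems in continuous time and show that two switches suffice. Lemma 4 is a version, for projected iterations, of Berger's power inequality for the numerical radius (see Pearcy, 1966). The approximation factor is the reciprocal of an operator cosine in the sense of Gustafson (1968). We prove the forms that we use.

## 3 Method

The statements are given here and proved in Apps. B–D.

### 3.1 Reading stability from an ellipse

**Following an error through the return.** Adding $f$ to the critic adds to the return the process $Y=Y(f)$ given by

$$Y_{t-1}=\gamma\big[(1-c_t)f(s_t)+c_tY_t\big],\qquad Y_H=f(s_H).\tag{4}$$

Let $Kf$ be the orthogonal projection of $Y(f)$ on $L^2(\nu)$. By (3), the law of each $s_t$ with $t\le H$ is at most a multiple of $\nu$, so $K$ is bounded. The projection is a weighted conditional expectation given the state, so $K$ is *positive*: $f\ge0$ implies $Kf\ge0$.

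**Reducing all dreams to one matrix.** For $p\in\mathbb R$ and $q\ge0$, let

$$N_{p,q}(c,x)=\begin{pmatrix}1-\Gamma-px& x-1+\Gamma c\\ x-1+\Gamma c&1-\Gamma c^2-qx\end{pmatrix}.$$

Call $(p,q)$ a *margin* of $\Sigma$ if there is a scale $\theta>0$ such that $N_{p,q}(c,\theta m)\succeq0$ for all $(c,m)\in\Sigma$.

> **Proposition 1 (Margins are exact).** A pair $(p,q)$ with $q\ge0$ is a margin of $\Sigma$ if and only if, in every $\Sigma$-dream and for every $f\in L^2(\nu)$,
> $$2\langle f,f-Kf\rangle\ \ge\ p\|f\|^2+q\|f-Kf\|^2.\tag{5}$$

Two constants are read from the margins. The *rate* of a rule is

$$\omega=\min_{\theta>0}\max_{(c,m)\in\Sigma}\varphi(c,\theta m),\qquad \varphi(c,x)=\frac{x^2+2\Gamma c(1-c)x+\Gamma(1-c)^2}{2x(1-\Gamma c^2)}.\tag{6}$$

Its *approximation factor* is

$$\Lambda=\inf\big\{(pq)^{-1/2}:\ (p,q)\text{ is a margin and }p,q>0\big\}.$$

### 3.2 Bounding the learned critic

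Let $b$ be the projection on $L^2(\nu)$ of the trust-discounted model error, the process

$$\sum_{j=t}^{H-1}(\gamma\lambda)^{j-t}\,\tau_{t+1}\cdots\tau_j\ \eta(s_j),\qquad 0\le t<H.\tag{7}$$

At $t=0$, this is the sum behind the bound of Wen et al.

> **Theorem 1 (Exact rate and bias bound).** Let $\Sigma$ be a rule. For every $\Sigma$-dream and every nonempty closed convex class $F$:
>
> **(i)** $\|U^kv-U^kv'\|\le2\,\omega^k\|v-v'\|$ for all $v,v'$ and $k\ge1$. Moreover, $\omega<1$ exactly when, for some $\theta>0$, every point $(c,x)=(c,\theta m)$ with $(c,m)\in\Sigma$ lies in the ellipse
> $$(x-1+\Gamma c)^2<(1-\Gamma)(1-\Gamma c^2).\tag{8}$$
>
> **(ii)** If $\omega<1$, then $\Lambda\le(1+2\omega)/(1-\omega)$, the critic converges to the unique fixed point $v_\infty$ of $U$, and
> $$\|v_\infty-V^\pi\|\ \le\ \Lambda\,\mathrm{dist}(V^\pi,F)+\frac{\|b\|}{1-\omega}.\tag{9}$$
>
> **(iii)** These constants are optimal. For every $\omega'<\omega$, there are a $\Sigma$-dream with zero rewards and a line $F$ on which $U$ is multiplication by a number larger than $\omega'$. If $\omega<1$, then $\Lambda$ cannot be lowered in (9) even when $b=0$, and $1/(1-\omega)$ cannot be lowered even when $V^\pi\in F$. All these examples are finite deterministic cycles with state-dependent trust and $\beta\mu\hat P\le\mu$.

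In particular, a critic with one feature can diverge whenever $\omega>1$. Taking the model itself as the environment in (9) gives $\|v_\infty-\hat V^\pi\|\le\Lambda\,\mathrm{dist}(\hat V^\pi,F)$. So for $\omega<1$, the fixed point $\hat V^\pi$ of Wen et al. is recovered whenever the class contains it.

### 3.3 Weighting by trust

**Leaving the weights equal.** LucidWM changes the return and attaches no trust-dependent weight to the regression. For that choice the rate has a closed form.

> **Corollary 1 (Equal weights).** For $\Sigma=[0,\lambda]\times\{1\}$,
> $$\omega=\frac12\Big(\bar x+\frac\Gamma{\bar x}\Big),\qquad \bar x=\min\Big\{\sqrt\Gamma,\ 1-\frac{1-\sqrt{1-\Gamma\lambda^2}}{\lambda}\Big\}.$$
> The sign of $\omega-1$ is the sign of $\Gamma+\lambda^2/4-1$. By contrast, $\|K\|\le1$ holds in every $\Sigma$-dream exactly when $\Gamma+\lambda/2\le1$.

For $\beta=\lambda=1$, the thresholds are $\gamma=\sqrt3/2$ for convergence and $\gamma=1/\sqrt2$ for nonexpansion. Between them every fitted critic converges, although a single update may enlarge its error. A one-step contraction argument in the training norm therefore cannot reach the true threshold.

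**Choosing the weights.** By (8), the safe weights at share $c$ form an interval centred at $1-\Gamma c$, up to a common scale. The centre is an optimal choice.

> **Corollary 2 (Optimal weights).** Every rule has $\omega\ge\sqrt\Gamma$ and $\Lambda\ge(1-\Gamma)^{-1/2}$. The rule $\{(c,1-\Gamma c):0\le c\le\lambda\}$ attains both bounds, and under it $\|K\|\le\sqrt\Gamma$.

This weight is known: it is proportional to the on-policy emphasis of Hallak et al. (2016) with decay $\Gamma$. Corollary 2 adds that it works for truncated rollouts under (3), and that no rule has better constants.

### 3.4 Fitting in other ways

> **Proposition 2 (Three other fits).**
>
> **(i) Classical TD($\lambda$).** Let $\beta=1$, $H=\infty$ and $\mu$ be stationary. Let $(c_t,m_t)\in\Sigma$ be a fixed function of $s_t$ for all $t\ge0$, and fit with the loss $\mathbb E\,m_0(w(s_0)-R_0(v))^2$. Here $\Sigma$ need only contain a pair with $c<1$. Then Theorem 1 holds in the norm of this loss. For $\Sigma=[c_-,c_+]\times\{1\}$, we have $\omega<1$ exactly when
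> $$\gamma^2(c_+-c_-)^2<(1-\gamma^2)\big(4-(c_-+c_+)^2\big).\tag{10}$$
>
> **(ii) Fitting at real states only.** Let $\beta=1$, $H<\infty$ and $\mu$ be stationary, with arbitrary trust and the loss $\mathbb E(w(s_0)-R_0(v))^2$. Then the bound of Theorem 1(i) holds in $L^2(\mu)$ with the $\omega$ of Corollary 1, and no smaller rate is valid for all $H$. If $\omega<1$, then (9) holds with $(1+2\omega)/(1-\omega)$ in place of $\Lambda$.
>
> **(iii) Gradient steps.** In the setting of Theorem 1, let $v_k=w_k^\top\psi$, with bounded features $\psi$ that are linearly independent in $L^2(\nu)$. On independent rollouts, update
> $$w_{k+1}=w_k+\alpha_k\sum_{t<H}\beta^tm_t\big(R_t(v_k)-v_k(s_t)\big)\psi(s_t),$$
> with deterministic $\alpha_k>0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. If $\omega<1$, then $v_k\to v_\infty$ almost surely. If $\omega>1$, there is an example with one feature in which $\mathbb Ew_k\to\infty$.

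In (i), the single pair $(\lambda,1)$ with $\lambda<1$ gives $\omega=\gamma(1-\lambda)/(1-\gamma\lambda)$, the modulus of Tsitsiklis and Van Roy. The lines $x=1-c$ and $x=1-\gamma c$ lie inside (8) for $0\le c<1$, which accounts for the weightings of Anand and Precup and of Chelu et al. Part (ii) fits exactly the operator analysed by Wen et al., and there $b$ is the bias that their theorem bounds.

## 4 Worked Examples

We evaluate the formulas at $\beta=1$ and at the DreamerV3 constants $\gamma=0.997$ and $\lambda=0.95$ (Hafner et al., 2025).

**Equal weights lie outside the ellipse.** At this $\lambda$, the threshold of Corollary 1 is $\gamma\approx0.880$. At $\gamma=0.997$, the worst-case rate is $\omega\approx1.886$.

**Fifteen steps suffice to diverge.** Take Yu's two-state cycle with uniform $\mu$, zero rewards, equal weights and $H=15$. Give trust $0$ to steps into state $0$ and trust $1$ to steps into state $1$. With $\lambda'=14\lambda/15$,

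$$Kf(0)=\gamma(1-\lambda')f(1)+\gamma^2\lambda'f(0),\qquad Kf(1)=\gamma f(0).$$

On the line spanned by $f=(2,1)$, each fit multiplies the critic by $\langle f,Kf\rangle/\|f\|^2\approx1.149$. By continuity, divergence persists when the zero trust is replaced by a small positive one.

**Doubted states need more weight.** Suppose trust is $0$ or $1$, and real states are weighted like fully doubted ones. By (8), the scaled weights must lie in approximately $(0.9226,\,1.0774)$ at trust $0$ and $(0.03086,\,0.08052)$ at trust $1$. Hence $\omega<1$ exactly when a doubted state weighs between about $11.5$ and $34.9$ times as much as a trusted one. Earlier returns fall back on the critic at the doubted states, so the fit must give those states priority.

## 5 Conclusion

We extended the contraction and bias bound for trust-weighted returns to fitted critics. One ellipse decides which combinations of trust and weight are safe, and the same matrix gives the exact rate and both constants of the bias bound. The results assume a fixed policy and model, a convex class, squared loss and the coverage condition (3), so they do not cover critics whose features are learned. The constants are worst cases over all horizons and may be smaller at a given $H$. At $\omega=1$, we show that no uniform geometric rate exists, but we do not decide whether each individual dream converges.

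## References

- N. Anand and D. Precup. Preferential temporal difference learning. *ICML*, 2021.
- L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
- D. P. Bertsekas. Temporal difference methods for general projected equations. *IEEE Trans. Automatic Control*, 56, 2011.
- V. Chelu, D. Borsa, D. Precup and H. van Hasselt. Selective credit assignment. arXiv:2202.09699, 2022.
- B. Daley, M. White, C. Amato and M. C. Machado. Trajectory-aware eligibility traces for off-policy reinforcement learning. *ICML*, 2023.
- S. Ghiassian, B. Rafiee and R. S. Sutton. A first empirical study of emphatic temporal difference learning. arXiv:1705.04185, 2017.
- K. Gustafson. The angle of an operator and positive operator products. *Bull. Amer. Math. Soc.*, 74, 1968.
- D. Hafner, J. Pasukonis, J. Ba and T. Lillicrap. Mastering diverse control tasks through world models. *Nature*, 2025.
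- A. Hallak, A. Tamar, R. Munos and S. Mannor. Generalized emphatic temporal difference learning: bias-variance analysis. *AAAI*, 2016.
- M. Margaliot and J. P. Hespanha. Root-mean-square gains of switched linear systems: a variational approach. *Automatica*, 44, 2008.
- C. Pearcy. An elementary proof of the power inequality for the numerical radius. *Michigan Math. J.*, 13, 1966.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- B. Scherrer. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. *ICML*, 2010.
- R. S. Sutton, A. R. Mahmood and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17, 2016.
- J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 42, 1997.
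- Z. Wen, T. Xu, L. Wang, X. Lin, Y. Meng, H. Fu, M. Wang and C.-Y. Cheng. Lucid dreaming for world models: learning to doubt imagination and decide by trust. arXiv:2609.37156, 2026.
- J. C. Willems. Dissipative dynamical systems, part I. *Arch. Rational Mech. Anal.*, 45, 1972.
- H. Yu, A. R. Mahmood and R. S. Sutton. On generalized Bellman equations and temporal-difference learning. *JMLR*, 19, 2018.

# Appendix

## A Notation

| symbol | meaning | defined |
|---|---|---|
| $c_t,\ m_t,\ \Sigma$ | share, regression weight, set of allowed pairs | Sec. 2 |
| $\beta,\ \Gamma$ | depth discount of the loss; $\gamma^2/\beta$ | Sec. 2 |
| $U,\ \Pi_F$ | fitted update; nearest-point projection on $F$ | Eq. (2) |
| $Y,\ K,\ L$ | error carried by the return; its projection; $I-K$ | Sec. 3.1 |
| $\omega,\ \Lambda$ | rate and approximation factor | Sec. 3.1 |
| $b$ | trust-discounted model error | Eq. (7) |
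| $(A,B,D)$ | triple of an excursion | App. B.2 |

## B Why margins are exact

Proposition 1 follows from a circle of three implications.

| step | result | where |
|---|---|---|
| bound | a margin gives (5) in every dream | Lemma 1 |
| embed | (5) in every dream gives (5) on every excursion | Lemma 2 |
| return | (5) on every excursion gives a margin | Lemma 3 |

We use one identity, checked by expanding. For real $f,y$ and $d=f-y$,

$$(f,d)\,N_{p,q}(c,x)\,(f,d)^\top=x\,(2fd-pf^2-qd^2)+y^2-\Gamma\big((1-c)f+cy\big)^2.\tag{11}$$

### B.1 A margin telescopes along the rollout

**Lemma 1.** If $(p,q)$ is a margin, then (5) holds in every $\Sigma$-dream.

*Proof.* Write $f_t=f(s_t)$ and $d_t=f_t-Y_t$. By (11), for $0\le t<H$,

$$\theta\beta^tm_t(2f_td_t-pf_t^2-qd_t^2)\ \ge\ \beta^t\Gamma\big((1-c_t)f_t+c_tY_t\big)^2-\beta^tY_t^2 .$$

For $t\ge1$, the first term on the right equals $\beta^{t-1}Y_{t-1}^2$ by (4). For $t=0$, it equals $\Gamma f_0^2$. Since $Y_{H-1}=\gamma f_H$, the right sides sum to $\Gamma(f_0^2-\beta^Hf_H^2)$, whose mean is nonnegative by (3). Hence

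$$2\langle f,f-Y\rangle\ge p\|f\|^2+q\|f-Y\|^2 .$$

Finally, $\langle f,Y\rangle=\langle f,Kf\rangle$, $\|f-Y\|\ge\|f-Kf\|$ and $q\ge0$. ∎

### B.2 Every excursion occurs in a dream

An *excursion* is a finite sequence $(c_j,m_j,f_j,y_j)_{j=1}^n$, with $(c_j,m_j)\in\Sigma$ and $f_j,y_j$ real, such that

$$y_{j-1}=\sqrt\Gamma\,\big[(1-c_j)f_j+c_jy_j\big]\quad(1\le j\le n),\qquad y_0=y_n=0 .$$

With $d_j=f_j-y_j$, its *triple* is

$$A=\sum_jm_jf_j^2,\qquad B=\sum_jm_jf_jd_j,\qquad D=\sum_jm_jd_j^2 .$$

Excursions can be concatenated, and their values $(f_j,y_j)$ can be scaled. Their triples therefore form a convex cone.

**Lemma 2.** Fix an excursion. For each $H$ there are a $\Sigma$-dream on a finite deterministic cycle, a function $f$ and a number $Z>0$ such that, as $H\to\infty$,

$$\frac ZH\Big(\|f\|^2,\ \langle f,Lf\rangle,\ \|Lf\|^2\Big)\longrightarrow(A,B,D).$$

The dream has state-dependent trust and satisfies $\beta\mu\hat P\le\mu$. Its rewards may be chosen freely.

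*Proof.* Take the cycle $0\to1\to\dots\to H+n\to0$ with $\mu(i)=\beta^i/Z$, where $Z$ normalises $\mu$. Then $\beta\mu\hat P\le\mu$, and

$$\beta^t\Pr(s_t=i)=\mu(i)\qquad(i>H,\ 0\le t\le H).\tag{12}$$

At the state $i=H+j$, for $1\le j\le n$, put

$$(c(i),m(i))=(c_j,m_j),\qquad f(i)=\beta^{-i/2}f_j,\qquad y(i)=\beta^{-i/2}y_j .$$

At the other states, put $f=y=0$ and use any fixed pair of $\Sigma$. A rollout uses the pair of its current state at depths $t\ge1$, and a fixed pair with $c=0$ at depth $0$. By (12), the three numbers $Z\|f\|^2$, $Z\langle f,f-y\rangle$ and $Z\|f-y\|^2$ equal $HA$, $HB$ and $HD$ up to $O(1)$.

It remains to compare $y$ with $Kf$. All around the cycle,

$$y(i-1)=\gamma\big[(1-c(i))f(i)+c(i)y(i)\big].$$

Subtracting this from (4) gives $|Y_t-y(s_t)|\le\gamma^{H-t}|(f-y)(s_H)|$. Now use $\beta^t\gamma^{2(H-t)}=\beta^H\Gamma^{H-t}$ and (12):

$$Z\|Kf-y\|^2\le Z\|Y-y\|^2\le\Big(\max_\Sigma m\Big)\frac{\Gamma}{1-\Gamma}\sum_jd_j^2=O(1).\tag{13}$$

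The three limits follow by Cauchy–Schwarz. ∎

### B.3 Without a margin, some excursion fails

**Lemma 3.** Let $q\ge0$. If $2B\ge pA+qD$ for every excursion, then $(p,q)$ is a margin.

*Proof.* *Idea.* Each step changes $y^2$ at some cost. Either one price for $y^2$ is consistent with all steps, or raising $y^2$ and lowering it again has negative total cost.

A *move* is a tuple $(c,m,f,y)$ with $(c,m)\in\Sigma$. With $d=f-y$, its cost and gain are

$$Q=m(2fd-pf^2-qd^2),\qquad G=\Gamma\big((1-c)f+cy\big)^2-y^2 .$$

The gain is negative at $f=y=1$. It is positive at $f=1$, $y=0$ when $c<1$. Let

$$u=\sup_{G<0}Q/G,\qquad u'=\inf_{G>0}Q/G .$$

*Case $u\le u'$.* Both numbers are then finite, and $Q\ge uG$ whenever $G\ne0$. For each pair $(c,m)$, $G$ is a nonzero quadratic form, so by continuity $Q\ge uG$ for all moves. At $f=0$, $y=1$, this reads $u(1-\Gamma c^2)\ge mq\ge0$. If $u=0$, then $q=0$ and $2fd\ge pf^2$ for all $f,d$, which is false. So $u>0$, and (11) shows that $(p,q)$ is a margin with $\theta=1/u$.

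*Case $u>u'$.* There are two moves with

$$G_+>0>G_-,\qquad Q_+/G_+<Q_-/G_- .$$

After perturbing and scaling them, we may assume that $y=1$ in both. Put $\rho_\pm=\sqrt\Gamma\,((1-c_\pm)f_\pm+c_\pm)$. Then $G_\pm=\rho_\pm^2-1$, so $|\rho_+|>1>|\rho_-|$. Also $c_+<1$, because $c=1$ gives the gain $\Gamma-1<0$.

For an integer $\ell\ge1$, build an excursion backwards from its last index, where $y=0$:

1. One step with the pair $(c_+,m_+)$ brings $y$ to $\rho_+^{-\ell}$.
2. Then $\ell$ scaled copies of the move $+$ bring $y$ to $1$.
3. Then $\ell$ scaled copies of the move $-$ bring $y$ to $\rho_-^{\ell}$.
4. One step with the pair $(c_+,m_+)$ brings $y$ to $0$.

Steps 1 and 4 can be solved for $f$ because $c_+<1$, and their costs tend to $0$ as $\ell\to\infty$. Hence

$$2B-pA-qD=Q_+\sum_{j=1}^{\ell}\rho_+^{-2j}+Q_-\sum_{j=0}^{\ell-1}\rho_-^{2j}+o(1)\ \longrightarrow\ \frac{Q_+}{G_+}-\frac{Q_-}{G_-}<0 .$$

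This contradicts the hypothesis, so this case cannot occur. ∎

Lemmas 1–3 prove Proposition 1. They also show that, for $q\ge0$,

$$(p,q)\text{ is a margin}\iff 2B\ge pA+qD\ \text{ for every excursion}.\tag{14}$$

**In words.** To approach the worst case, a dream needs only two stretches of constant trust, one that amplifies the error and one that damps it.

## C Why the critic converges

### C.1 The quadratic form of $K$ sets the rate

**Lemma 4.** Let $K$ be a bounded positive operator on $L^2(\nu)$ with $\langle f,Kf\rangle\le\omega\|f\|^2$ for all $f$, where $\omega>0$. Let $Uv=\Pi_F(Kv+g)$, with $g\in L^2(\nu)$ and $F$ nonempty, closed and convex. Then $\|U^kv-U^kv'\|\le2\omega^k\|v-v'\|$ for all $k\ge1$.

*Proof.* *Idea.* Apply the hypothesis once, to the pointwise length of the whole sequence of errors.

Let $e_j=\omega^{-j}(U^jv-U^jv')$. Projection on a closed convex set satisfies

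$$\|\Pi_Fz-\Pi_Fz'\|^2\le\langle\Pi_Fz-\Pi_Fz',\,z-z'\rangle,$$

so $\omega\|e_{j+1}\|^2\le\langle e_{j+1},Ke_j\rangle$.

Put $z_j=e_j$ for $j<k$, $z_k=e_k/2$ and $h=(\sum_{j=0}^kz_j^2)^{1/2}$. For every unit vector $\xi\in\mathbb R^{k+1}$, positivity gives $\sum_j\xi_jKz_j\le Kh$ almost everywhere. The supremum over a countable dense set of $\xi$ gives $(\sum_j(Kz_j)^2)^{1/2}\le Kh$. By pointwise Cauchy–Schwarz,

$$\omega\Big(\sum_{j=1}^{k-1}\|e_j\|^2+\tfrac12\|e_k\|^2\Big)\le\sum_{j=0}^{k-1}\langle z_{j+1},Kz_j\rangle\le\langle h,Kh\rangle\le\omega\Big(\sum_{j=0}^{k-1}\|e_j\|^2+\tfrac14\|e_k\|^2\Big).$$

Cancelling leaves $\|e_k\|^2\le4\|e_0\|^2$. ∎

*Proof of Theorem 1(i).* The maximum in (6) is positive and continuous in $\theta$. It tends to infinity as $\theta\to0$ and as $\theta\to\infty$, because $\Sigma$ contains a pair with $c<1$. So the minimum is attained and $\omega>0$. Expanding gives

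$$\varphi(c,x)-1=\frac{(x-1+\Gamma c)^2-(1-\Gamma)(1-\Gamma c^2)}{2x(1-\Gamma c^2)} .$$

This proves the criterion (8). It also shows that $N_{p,0}(c,x)\succeq0$ exactly when $p\le2(1-\varphi(c,x))$. Therefore

$$(p,0)\text{ is a margin}\iff p\le2(1-\omega).\tag{15}$$

By Proposition 1, $\langle f,Kf\rangle\le\omega\|f\|^2$. Let $g$ be the projection of $R(0)$ on $L^2(\nu)$. Then $Uv=\Pi_F(Kv+g)$, and Lemma 4 applies. ∎

### C.2 The limit is close to the true value

*Proof of Theorem 1(ii).* Write $V=V^\pi$. Some power of $U$ is a strict contraction, so $U$ has a unique fixed point $v_\infty$. By (i), all iterates converge to it.

Lemma 4 with $F=L^2(\nu)$ and $k=1$ gives $\|L\|\le1+2\omega$. Hence in every dream

$$2\langle f,Lf\rangle\ge(1-\omega)\|f\|^2+\frac{1-\omega}{(1+2\omega)^2}\|Lf\|^2 .\tag{16}$$

By Proposition 1, $\Lambda\le(1+2\omega)/(1-\omega)$.

Unrolling (1) gives

$$R_t(V)-V(s_t)=\sum_{j=t}^{H-1}\gamma^{j-t}c_{t+1}\cdots c_j\,\big[r_j+\gamma V(s_{j+1})-V(s_j)\big].$$

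Given the history up to $s_j$, the bracket has mean $\eta(s_j)$, while $s_t$, $m_t$ and $c_{t+1},\dots,c_j$ are known. So this process has the same projection as (7), and

$$Uv=\Pi_F\big(V+K(v-V)+b\big).$$

Let $v^\circ$ be the fixed point of this map with $b$ removed, which exists by Lemma 4. The optimality conditions of the two projections say that, for all $w\in F$,

$$\langle L(v_\infty-V)-b,\ w-v_\infty\rangle\ge0,\qquad\langle L(v^\circ-V),\ w-v^\circ\rangle\ge0 .$$

Take $w=v^\circ$ in the first and $w=v_\infty$ in the second, and add. With $z=v_\infty-v^\circ$, we obtain

$$(1-\omega)\|z\|^2\le\langle Lz,z\rangle\le\langle b,z\rangle,$$

so $\|z\|\le\|b\|/(1-\omega)$.

Next put $e=v^\circ-V$, and let $(p,q)$ be a margin with $p,q>0$. By (5), the arithmetic–geometric mean inequality and the second optimality condition,

$$\sqrt{pq}\,\|e\|\,\|Le\|\le\langle Le,e\rangle\le\langle Le,w-V\rangle\le\|Le\|\,\|w-V\|\qquad(w\in F).$$

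Since $Le=0$ only if $e=0$, this gives $\|e\|\le\Lambda\,\mathrm{dist}(V,F)$. Adding the bounds on $z$ and $e$ proves (9). ∎

### C.3 None of the three constants can be lowered

*Proof of Theorem 1(iii).* An excursion with $A=0$ has all $f_j=y_j=0$, so we consider only excursions with $A>0$. By (14) and (15),

$$\inf B/A=1-\omega.\tag{17}$$

In each part below, we use the dream and the function $f$ of Lemma 2, and let $H\to\infty$.

*The rate.* Take zero rewards and $F=\mathbb Rf$. On $F$, the update is multiplication by $\langle f,Kf\rangle/\|f\|^2$, which tends to $1-B/A$. Now apply (17).

*The model-error constant.* Let $\omega<1$ and $F=\mathbb Rf$. Give the environment the same cycle and zero rewards, so that $V^\pi=0\in F$. Give the model the rewards $r(i)=f(i)-\gamma c(i+1)f(i+1)$. The return telescopes:

$$R_t(0)=f(s_t)-\gamma^{H-t}c(s_{t+1})\cdots c(s_H)\,f(s_H).$$

Here $b$ is the projection of $R(0)$. As in (13), $Z\|b-f\|^2=O(1)$, so $\|b-f\|=o(\|f\|)$. The fixed point is $v_\infty=f\,\langle f,b\rangle/\langle f,Lf\rangle$. Hence $\|v_\infty\|/\|b\|\to A/B$, whose supremum is $1/(1-\omega)$ by (17).

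*The approximation factor.* Let $\omega<1$. Then $B>0$ by (17), and hence $D>0$. Let the environment equal the model, with rewards $r(i)=\gamma f(i+1)-f(i)$. Then $V^\pi=-f$ and $b=0$. Take $F=\{Lf\}^\perp$. Since $U0=\Pi_F(-Lf)=0$, we have $v_\infty=0$, and

$$\frac{\|v_\infty-V^\pi\|}{\mathrm{dist}(V^\pi,F)}=\frac{\|f\|\,\|Lf\|}{\langle f,Lf\rangle}\longrightarrow\frac{\sqrt{AD}}B .$$

Let $\kappa=\inf B/\sqrt{AD}$. By (14), $\kappa\ge1/\Lambda>0$. It remains to prove $\Lambda\le1/\kappa$.

To each excursion attach the convex function

$$h(t)=\kappa(tA+D/t)-2B,\qquad t>0 .$$

Its minimum is $2\kappa\sqrt{AD}-2B\le0$, so $\{h\le0\}$ is a nonempty compact interval. Suppose that two such intervals are disjoint, and let $t_0$ lie strictly between them. At $t_0$, both functions are positive and their derivatives have strictly opposite signs. Some positive combination of them is then stationary at $t_0$, and so has a positive minimum. But that combination is attached to an excursion, since the triples form a convex cone. This is a contradiction.

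The intervals therefore meet pairwise, and so share a point $t$. By (14), $(\kappa t,\kappa/t)$ is a margin. Hence $\Lambda\le1/\kappa$. ∎

## D Why the thresholds hold

Throughout this appendix, $\sigma=\sqrt{1-\Gamma}$.

### D.1 Equal weights are decided by the extreme trusts

*Proof of Corollary 1.* The right side of (11) is concave in $c$, so only $c=0$ and $c=\lambda$ constrain a margin. Thus $\omega=\min_x\max\{\varphi(0,x),\varphi(\lambda,x)\}$. Here $\varphi(0,x)=\frac12(x+\Gamma/x)$, and

$$2x(1-\Gamma\lambda^2)\big[\varphi(\lambda,x)-\varphi(0,x)\big]=\Gamma\big[(\lambda x+1-\lambda)^2-(1-\Gamma\lambda^2)\big].$$

So the maximum equals $\varphi(0,x)$ for $x\le x^*$ and $\varphi(\lambda,x)$ for $x\ge x^*$, where

$$x^*=1-\frac{1-\sqrt{1-\Gamma\lambda^2}}\lambda>0 .$$

For $c<1$, the function $\varphi(c,\cdot)$ decreases up to $\sqrt\Gamma(1-c)$ and increases afterwards. Its minimum is $\sqrt\Gamma(1-c)/(1-\sqrt\Gamma c)\le\sqrt\Gamma$. Since $\varphi(0,\cdot)\ge\sqrt\Gamma$, the minimiser of $\varphi(\lambda,\cdot)$ is at most $x^*$ when $\lambda<1$. When $\lambda=1$, $\varphi(\lambda,\cdot)$ increases everywhere. In both cases the maximum increases beyond $x^*$, so

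$$\omega=\min_{x\le x^*}\varphi(0,x)=\varphi(0,\bar x).$$

On $(0,\sqrt\Gamma]$, the function $\varphi(0,\cdot)$ strictly decreases, and it equals $1$ at $1-\sigma<\sqrt\Gamma$. So $1-\omega$ has the sign of $x^*-(1-\sigma)$. This is the sign of

$$(1-\Gamma\lambda^2)-(1-\lambda\sigma)^2=\lambda(2\sigma-\lambda),$$

and hence of $1-\Gamma-\lambda^2/4$.

Finally, $\|K\|\le1$ is inequality (5) with $(p,q)=(0,1)$. Computing the determinant shows that $N_{0,1}(c,x)\succeq0$ exactly when

$$\Gamma(x+c-1)^2\le(1-\Gamma)\,x(1-x).$$

For $c=0$, this means $x\in[\Gamma,1]$. For $c=\lambda$, it defines an interval that contains $1-\lambda$. The two intervals meet exactly when $1-\lambda\ge\Gamma$ or the second contains $\Gamma$, that is, when $1-\lambda\ge\Gamma$ or $|\Gamma+\lambda-1|\le1-\Gamma$. Together these cases are $\Gamma+\lambda/2\le1$. ∎

### D.2 The centre of the ellipse is optimal

*Proof of Corollary 2.* For $x=1-\Gamma c$,

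$$N_{1-\Gamma,\,1}(c,x)=\mathrm{diag}\big(\Gamma(1-\Gamma)c,\ \Gamma c(1-c)\big)\succeq0 .$$

So $(1-\Gamma,1)$ is a margin. This gives $\Lambda\le1/\sigma$, and (5) becomes $\|Kf\|^2\le\Gamma\|f\|^2$. Proposition 1 and (15) then give $\omega\le\sqrt\Gamma$.

Conversely, every rule contains a pair with $c=0$, and $\varphi(0,x)\ge\sqrt\Gamma$. Suppose $N_{p,q}(0,x)\succeq0$ with $p,q,x>0$. Both diagonal entries are nonnegative, and Cauchy–Schwarz gives

$$|1-x|+x\sqrt{pq}\ \le\ \sqrt{(\sigma^2-px)(1-qx)}+\sqrt{px\cdot qx}\ \le\ \sigma .$$

Since $\sigma\le|1-x|+\sigma x$, it follows that $\sqrt{pq}\le\sigma$. So $\Lambda\ge1/\sigma$. ∎

### D.3 The other fits obey the same threshold

*Proof of Proposition 2(i).* Now $Kf=\mathbb E[Y_0\mid s_0]$, where $Y_t$ is the series obtained by unrolling (4). The series converges in $L^2$, and $(s_t,Y_t)$ is stationary. For a margin $(p,q)$, apply (11) at $t=1$ and take expectations:

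$$\theta\,\mathbb E\,m_1(2f_1d_1-pf_1^2-qd_1^2)\ \ge\ \mathbb EY_0^2-\mathbb EY_1^2=0 .$$

Projecting as before proves Lemma 1 in this setting.

For Lemma 2, close the excursion into a cycle of length $n$ with uniform $\mu$. The recursion (4) has a unique bounded solution, so $Kf=y$. The triple is thus realised exactly, up to the factor $1/n$. Lemma 3 uses only that $\Sigma$ contains a pair with $c<1$. App. C now applies with these exact realisations in place of limits.

For (10), put $z=1-x$. Then (8) reads $\Gamma(c-z)^2<(1-\Gamma)(1-z^2)$. On $(-1,1)$, the function $(c_+-z)/\sqrt{1-z^2}$ decreases and $(z-c_-)/\sqrt{1-z^2}$ increases. The larger of the two is therefore least at $z=(c_-+c_+)/2$. Substituting this value gives (10). ∎

*Proof of Proposition 2(ii).* Here $Kf=\mathbb E[Y_0\mid s_0]$ is positive, so it suffices to bound $\langle f,Kf\rangle$ for $f\ge0$. The map

$$y\mapsto\gamma\hat P\max\{f,\ (1-\lambda)f+\lambda y\}$$

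is a contraction of $L^2(\mu)$. Let $y$ be its fixed point.

We claim that $Y_t$ has conditional mean at most $y(s_t)$, given the history up to $s_t$, for each $t<H$. At $t=H-1$, this is $\gamma\hat Pf\le y$. The step from $t$ to $t-1$ follows from (4), because $c_t\in[0,\lambda]$ is known at $s_t$. Hence $Kf\le y$.

With $c=\lambda\mathbf 1\{y>f\}$, we have $y=\gamma\hat P[(1-c)f+cy]$. This linear equation has a unique solution, so $y=K_\infty f$, where $K_\infty$ is the operator of part (i) with shares $c$ and equal weights. Therefore

$$\langle f,Kf\rangle\le\langle f,K_\infty f\rangle\le\omega\|f\|^2 .$$

Lemma 4 gives the rate. App. C.2, with (16) in place of a general margin, gives the bias bound. On any fixed cycle from part (i), $K\to K_\infty$ as $H\to\infty$, so the rate cannot be lowered. ∎

*Proof of Proposition 2(iii).* Let $\omega<1$, and write $v_\infty=w_\infty^\top\psi$ and $e_k=w_k-w_\infty$. The update direction has conditional mean $-Me_k$, where $M_{ij}=\langle\psi_i,L\psi_j\rangle$. For some $a>0$ and all $e$,

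$$e^\top Me\ge(1-\omega)\|e^\top\psi\|^2\ge a|e|^2 .$$

The squared length of the direction is at most $C(1+|e_k|^2)$ for a constant $C$. Hence

$$\mathbb E\big[|e_{k+1}|^2\mid\text{past}\big]\le(1+C\alpha_k^2)|e_k|^2+C\alpha_k^2-2a\alpha_k|e_k|^2 .$$

We use the theorem of Robbins and Siegmund (1971). It states that if nonnegative adapted variables satisfy $\mathbb E[X_{k+1}\mid\text{past}]\le(1+u_k)X_k+u_k-W_k$ with $\sum u_k<\infty$, then almost surely $X_k$ converges and $\sum W_k<\infty$. So $|e_k|$ converges and $\sum\alpha_k|e_k|^2<\infty$. Since $\sum\alpha_k=\infty$, the limit is $0$.

If $\omega>1$, take the example of Theorem 1(iii) with a multiplier $\rho>1$. With $\psi=f$ and $w_0=1$,

$$\mathbb Ew_k=\prod_{j<k}\big(1+\alpha_j(\rho-1)\|f\|^2\big)\longrightarrow\infty .\qquad∎$$
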